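# A Birkhoff–von Neumann Theorem for Sequential Blocked Matching: The Optimal Loss Is Θ(d^{-2/3})

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential blocked matching, a planner repeatedly matches agents to services. Each use makes a service unavailable for a known delay, which may depend on the agent. Without blocking, the Birkhoff–von Neumann theorem lets the planner design a fractional matching and realise it as a lottery. We determine how much of this theorem survives blocking.

If every delay is at least $d$, then every fractional blocked matching, scaled by $1-O(d^{-2/3})$, is exactly the matrix of per-step marginals of a random feasible schedule. This holds for any number of agents and services. The exponent $2/3$ is optimal, already for one agent. The same rate is the cost of ordinal information: knowing only a single agent's ranking, a planner can guarantee her a $1-\Theta(d^{-2/3})$ fraction of her long-run optimum, and no more. For one agent with arbitrary delays, we raise the greedy guarantee of $1-1/e$ to $e/(e+1)$.

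As consequences, we obtain an ordinal policy that is exactly truthful in expectation and nearly Pareto efficient for strict positive rewards, and nearly stable schedules for two-sided markets.

## 1 Introduction

Much of the theory of one-sided matching rests on the Birkhoff–von Neumann theorem, which says that every fractional matching is a lottery over matchings. A planner can settle questions of efficiency, fairness and incentives in a divisible model, and round afterwards at no cost [HZ79, BM01, BCKM13].

Many services, such as machines, rooms and contractors, are reusable but remain occupied for some time after each use. Bishop, Chan, Mandal and Tran-Thanh [BCMT22] introduced *sequential blocked matching* (SBM) to model them. When agent $i$ uses service $j$, the service is blocked for $D_{ij}$ time steps. The divisible version of this model asks only for rates of use that overload no agent and no service. Such rates need not come from any schedule. For example, an agent cannot use services with delays 2 and 3 at rates $1/2$ and $1/3$, since the two patterns must collide.

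Bishop et al. work directly with schedules. Their policy, repeated random serial dictatorship (`RRSD`), gives each agent in turn a greedy schedule built from her ranking. They state an asymptotic incentive ratio of $1-1/e$, derived from the approximation ratio of the greedy rule, and ask whether it can be improved. They also suggest that offering agents a rich choice of schedules conflicts with truthfulness, and they leave two-sided markets open.

Behind these questions lies a more basic one: *how far is blocked matching from its divisible version?* We determine this distance, up to a constant factor, as the smallest delay $d$ grows.

**Table 1: Long-run fraction of the optimum guaranteed from rankings, when all delays are at least $d$.**

| Policy | Agents | Guarantee |
|---|---|---|
| Greedy rule [BSSS19, BCMT22] | one | between $1-1/e$ and $3/4$, for every $d$ |
| Any ordinal policy (Theorem 2) | one | at most $1-\Omega(d^{-2/3})$ |
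| Fractional serial dictatorship (Theorems 3, 5) | any number | $1-O(d^{-2/3})$, in the sense of Theorem 5 |
| Fractional serial dictatorship (Theorems 4, 5) | one | $e/(e+1)\approx0.731$, for every $d$ |

### 1.1 Main Contributions

**A tight rounding theorem.** Every fractional blocked matching can be realised exactly after scaling by $1-O(d^{-2/3})$. The constant does not depend on the number of agents, the number of services or the largest delay. Fluctuation arguments suggest a loss of order $d^{-1/2}$, and simple divisibility obstructions suggest $d^{-1}$. We prove that the correct order is $d^{-2/3}$.

**The cost of ordinal information.** The lower bound persists when the benchmark is the best actual schedule, provided the planner sees only a ranking. It holds regardless of running time. The proof is Fourier-analytic and uses Carleson's theorem.

**Truthfulness and stability.** Since all rates are scaled by the same factor, incentive properties pass unchanged from the divisible model to schedules. Letting dictators choose rates gives an ordinal policy with incentive ratio exactly 1. This is a different policy from `RRSD`, and we make no claim about manipulating `RRSD` itself. We also obtain truthful welfare maximisation with payments, and approximately stable two-sided schedules.

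### 1.2 Related Work

**Blocking Bandits.** SBM with one agent is the planning problem of Basu et al. [BSSS19]. They prove that the greedy rule achieves $1-1/e$ and give an instance on which it achieves $3/4$. Papadigenopoulos and Caramanis [PC21] obtain $1-1/e$ under matroid constraints, using periodic schedules with random offsets. With $k$ plays per step and rewards that recover over time, guarantees of $1-O(k^{-1/2})$ are known [SZZ21, PCS22]. We improve these to $1-O(k^{-2/3})$.

**Periodic Scheduling.** Pinwheel scheduling bounds the gaps between uses from above, whereas blocking bounds them from below. Its density threshold is $5/6$ [Kaw24], and it has an approximation scheme [KM26]. Gąsieniec et al. [GJK+24] round periods to a fine grid and merge equal ones, losing $O(d^{-1/2})$ when all periods are at least $d$. Kleinberg and Immorlica [KI18] and Kempe, Schulman and Tamuz [KST18] superpose randomly shifted arithmetic progressions. Our construction uses both ideas. It adds a way of resolving collisions by stretching time, and a second, multiscale round of merging.

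**Random Assignment.** Budish et al. [BCKM13] extend the Birkhoff–von Neumann theorem to bihierarchical constraints, which do not capture blocking. We reduce from many agents to one by the rounding of Shmoys and Tardos [ST93]. Preserving truthfulness by realising an exactly scaled fractional solution is the method of Lavi and Swamy [LS11].

## 2 Preliminaries

There are $n$ agents and $s$ services. Agent $i$ receives a private reward $\mu_{ij}\ge0$ from each use of service $j$. The delays $D_{ij}$ are public positive integers between $d$ and $\tilde D$.

A matching sequence $M$ gives agent $i$ at most one service $M(t,i)$ at each step $t$. It is *feasible* if, whenever $M(t,i)=j$, there is no other use of $j$ in steps $t,\dots,t+D_{ij}-1$. An agent's utility is her expected total reward over a horizon of $T$ steps.

A policy is *ordinal* if it sees only rankings consistent with the rewards. It is *truthful* if reporting truthfully maximises each agent's expected utility, whatever the others report.

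**Definition 1.** The set of *fractional blocked matchings* is
$$\mathcal P(D)=\Big\{x\ge0:\ \sum_jx_{ij}\le1\ \ \forall i,\qquad \sum_iD_{ij}x_{ij}\le1\ \ \forall j\Big\}.$$

Let $A_{ij}$ count the uses of $j$ by $i$ in a feasible sequence of length $T$. The blocking intervals of a service are disjoint and end by step $T+\tilde D$, so
$$A/(T+\tilde D)\in\mathcal P(D).\tag{1}$$

**Definition 2.** A matrix $r$ is *implementable* if some random infinite feasible sequence satisfies $\Pr[M(t,i)=j]=r_{ij}$ for all $t,i,j$. A number $c>0$ is *attainable* for $D$ if $cx$ is implementable for every $x\in\mathcal P(D)$. We write $\gamma(d)$ for the supremum of the numbers attainable for all delay matrices with entries at least $d$.

Implementable matrices form a convex set. Any entry can be lowered by cancelling uses at random, which we call *thinning*.

**Definition 3.** An ordinal policy for one agent has *asymptotic ratio* $\alpha$ on $D$ if, for every nonzero reward vector, the ratio of her truthful utility to her optimal utility has lower limit at least $\alpha$ as $T\to\infty$.

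All proofs are in the appendix.

## 3 Implementing Fractional Blocked Matchings

We first give the lower bounds. We then explain why greedy scheduling cannot match them, and present a construction that does.

### 3.1 Lower Bounds for Rounding and for Ordinal Policies

The hard instance has one agent. Most of her time is filled by *heavy* services with delay $d$. The rest is filled by *light* services with distinct delays, chosen from about $d^{2/3}$ candidates.

A nearly perfect schedule must use each light service almost periodically. Hence the set of light delays can be read from the Fourier coefficients of the number of light uses per $d$ steps. That number must also be almost constant, because the heavy services cannot fill any shortfall. A counting argument shows that there are too few almost constant functions to encode every set of delays.

**Theorem 1.** As $d\to\infty$, we have $\gamma(d)\le1-\Omega(d^{-2/3})$. The bound holds with a single agent.

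On the same instance, one schedule serves the light services almost perfectly, and another almost never idles. A ranking does not tell the planner which of these the agent wants.

**Theorem 2.** For all sufficiently large $d$, there is a one-agent instance with delays in $[d,4d]$ on which every randomised ordinal policy has asymptotic ratio at most $1-\Omega(d^{-2/3})$.

### 3.2 Why Greedy Scheduling Is Not Enough

Long delays do not help the greedy rule, as a scaled-up example from [BSSS19] shows. Take $2k$ services with delay $4k$, ranked above $k$ services with delay $2k$, all with nearly equal rewards. Greedy uses every service once, idles for $k$ steps, and repeats. The optimum never idles. The ratio therefore approaches $3/4$ for every $k$.

### 3.3 A Rounding Algorithm with Optimal Loss

Our algorithm first gives each service to a random owner. Each agent then drafts a schedule in which her services are periodic but may collide. She cuts the draft into frames of $d$ steps and lengthens each frame by the longest wait within it. This removes all collisions and never shortens a gap between uses of the same service.

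Services with equal rates can take turns, and then behave like a single periodic stream. Rounding rates to relative precision $\delta$ leaves, in effect, about $1/\delta$ streams. With random offsets, these cause waits of about $\delta^{-1/2}$. The total loss is then about $\delta+\delta^{-1/2}/d$, which is smallest when $\delta$ has order $d^{-2/3}$. A second round of merging keeps logarithmic factors out of this calculation.

**Theorem 3.** There is a number $c_d=1-O(d^{-2/3})$ that is attainable for every delay matrix with entries at least $d$. For rational $x$, the first $T$ steps of an implementation of $c_dx$ can be sampled in expected time polynomial in $T$, $\tilde D$ and the input size. Together with Theorem 1, this gives
$$1-\gamma(d)=\Theta(d^{-2/3})\qquad(d\to\infty).$$

Frames of length one give explicit constants for short delays. The first bound below follows from known techniques [PC21, FV10] and is included as a baseline.

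**Theorem 4.**

1. The number $1-1/e$ is attainable for every $D$, with the running time of Theorem 3.
2. The number $e/\big(e+1+(e-1)/d\big)$ is attainable whenever all delays are at least $d$. It exceeds $1-1/e$ for $d\ge3$.
3. With one agent, $e/(e+1)$ is attainable for all delays, and no number above $5/6$ has this property.

## 4 Truthful and Stable Policies

Fix a number $c$ attainable for $D$, and write $c_T=cT/(T+\tilde D)$. By Theorems 3 and 4, we may take $c=\max\{1-1/e,\,c_d\}$.

*Fractional serial dictatorship* (`FSD`) processes the agents in an order that does not depend on their reports. Every service starts with capacity $z_j=1$. Agent $i$ goes down her reported ranking. She takes each service $j$ at the largest rate $x_{ij}\le z_j/D_{ij}$ that keeps her total rate at most 1, and $z_j$ decreases by $D_{ij}x_{ij}$. The planner then implements $cx$.

**Theorem 5.** For every order of the agents:

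1. `FSD` is ordinal and truthful.
2. The first agent receives at least $c_T$ times her utility under any feasible sequence.
3. Suppose each agent's rewards are positive and distinct. Then no lottery over feasible sequences gives every agent at least $1/c_T$ times her utility under `FSD`, and some agent more than that.

By Theorem 2, the long-run loss of `FSD` has optimal order among all ordinal policies, truthful or not.

For a two-sided market, let service $j$ receive $v_{ij}\ge0$ from each use by agent $i$. Say that $(i,j)$ *$\rho$-blocks* a rate matrix $r$ if some $r'\in\mathcal P(D)$, with $r'\le r$ outside the entry $(i,j)$, gives both $i$ and $j$ more than $\rho$ times their reward per step under $r$.

**Theorem 6.**

1. With cardinal reports and payments, there is a truthful policy whose expected welfare is at least $c_T$ times the optimum.
2. Every two-sided instance has an implementable rate matrix that no pair $(1/c)$-blocks.
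3. If each agent may use $k$ services per step, so that her constraint becomes $\sum_jx_{ij}\le k$, then $1-O((kd)^{-2/3})$ is attainable.

**Remark.** Part 3 extends to the recovering rewards of [SZZ21, PCS22], where a service's reward is a non-decreasing, eventually constant function of the time $\tau$ since its last use. The long-run optimum is bounded by our linear program with one parallel edge of delay $\tau$ for each $\tau$. The proof of Theorem 3 selects at most one edge per service, even when edges are parallel, and makes all gaps at least the selected delay. It therefore earns a $1-O(k^{-2/3})$ fraction of that bound.

## 5 Conclusions and Future Work

Blocked matching is within a factor $1-\Theta(d^{-2/3})$ of its divisible version. A planner can therefore design policies in the divisible model and round them without changing incentives.

The exact constants remain open. For one agent with arbitrary delays, the best attainable number lies between $e/(e+1)$ and $5/6$. For many agents and $d\le2$, we have not improved on $1-1/e$. It is also open whether the exponent $2/3$ can be achieved by a decentralised protocol.

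## Appendix A. Proofs

Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

### A.1 Two Analytic Lemmas

Write $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(\theta)=\exp(2\pi\mathrm i\theta)$. Let $\hat F(m)=\int_{\mathbb T}F(\theta)\chi(-m\theta)\,d\theta$, and similarly for measures.

We use the Carleson–Hunt theorem [Car66, Hun68] in its form on the integers (see [CP89]). For every finitely supported sequence $\beta$,
$$\sum_{\ell\in\mathbb Z}\ \sup_\theta\Big|\sum_{m\ne\ell}\frac{\beta_m\chi(m\theta)}{m-\ell}\Big|^2\le C\sum_m|\beta_m|^2.\tag{2}$$

**Lemma 1.** Let $\rho_\ell\in L^1(\mathbb T)$ be nonzero for finitely many integers $\ell$. Put $S=\sum_\ell\|\rho_\ell\|_1$ and
$$\mathcal H\rho(m)=\sum_{\ell\ne m}\frac{\hat\rho_\ell(m)}{m-\ell}.$$
For every $\tau>0$, at most $CS/\tau$ integers $m$ satisfy $|\mathcal H\rho(m)|>\tau$.

*Proof.* We have
$$\sum_m\beta_m\mathcal H\rho(m)=\sum_\ell\int\rho_\ell(\theta)\sum_{m\ne\ell}\frac{\beta_m\chi(-m\theta)}{m-\ell}\,d\theta.$$
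Cauchy–Schwarz, (2) and duality give $\|\mathcal H\rho\|_2^2\le C\sum_\ell\|\rho_\ell\|_1^2$.

Now apply the Calderón–Zygmund decomposition. Take the maximal dyadic intervals $Q\subset\mathbb Z$ on which the average of $\|\rho_\ell\|_1$ exceeds $\tau$. Their total length is at most $S/\tau$, and each such average is at most $2\tau$. Let $g_\ell$ be the average of $\rho$ over $Q$ when $\ell\in Q$, and let $g_\ell=\rho_\ell$ elsewhere. Then $\sum_\ell\|g_\ell\|_1^2\le2\tau S$. Thus $|\mathcal Hg|>\tau/2$ at only $O(S/\tau)$ points.

The difference $b=\rho-g$ sums to zero on each $Q$. Fix $\ell_Q\in Q$. For $m$ outside the tripled interval $3Q$, we may therefore replace $1/(m-\ell)$, for $\ell\in Q$, by $1/(m-\ell)-1/(m-\ell_Q)$. The absolute values of these differences sum to $O(1)$ over such $m$. Hence $|\mathcal Hb|$ sums to $O(S)$ outside the tripled intervals. These contain at most $3S/\tau$ points, and Markov's inequality finishes the proof. ∎

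Let $\mathcal B=\{2N,\dots,3N-1\}$. A real function $F\in L^1(\mathbb T)$ *reveals* a set $\Lambda\subseteq\mathcal B$ if, for all but at most $N/20$ indices $m\in\mathcal B$,
$$|\hat F(m)|\ge0.16\ \text{ if }m\in\Lambda,\qquad|\hat F(m)|\le0.08\ \text{ if }m\notin\Lambda.$$

The next lemma is in the spirit of results on random sets of characters [Tal98]. Its proof uses Maurey's sampling argument [Pis81].

**Lemma 2.** There is $c_0>0$ such that, for all large $N$, some $\Lambda\subseteq\mathcal B$ is revealed by no $F$ with $\|F\|_1\le c_0\sqrt N$.

*Proof.* Put $R=c_0\sqrt N$ and suppose $\|F\|_1\le R$. Convolve $F$ with a de la Vallée Poussin kernel. This gives a real trigonometric polynomial $G$ of degree below $6N$, with $\|G\|_1\le3R$ and $\hat G=\hat F$ on $\mathcal B$.

Let $J=12N$. By averaging, there is $\theta_0$ for which the numbers $a_r=G(\theta_0+r/J)/J$, for $0\le r<J$, satisfy $\sum_r|a_r|\le3R$. The degree bound gives
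$$|\hat F(m)|=|z_m|,\qquad z_m=\sum_ra_r\chi(-mr/J)\qquad(m\in\mathcal B).$$

The vector $z$ lies in the convex hull of the $2J$ fixed vectors $\pm3R(\chi(-mr/J))_{m\in\mathcal B}$, each of squared norm $9R^2N$. Sample $q$ of them independently, each with mean $z$. Some resulting average $z'$ satisfies $\|z-z'\|_2^2\le9R^2N/q$.

There are at most $\binom{24N+q}{q}$ possible averages. Take $q=\lceil bN\rceil$, with the constant $b>0$ small enough that this count is at most $2^{N/4}$. Then take $c_0$ small enough that $|z_m-z'_m|\ge0.04$ for at most $N/20$ indices.

If $F$ reveals $\Lambda$, then $\Lambda$ differs from $\{m:|z'_m|\ge0.12\}$ in at most $N/10$ places. A Hamming ball of that radius contains at most $2^{0.47N}$ sets. Thus at most $2^{0.72N}$ of the $2^N$ sets are revealed. ∎

### A.2 Proof of Theorem 1

**The instance.** Let $d$ be large, $N=\lfloor d^{2/3}\rfloor$ and $W=8Nd$. Take $\Lambda$ from Lemma 2. It is nonempty, since the zero function reveals the empty set. Put
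$$\lambda=\sum_{\ell\in\Lambda}\frac\ell W\le\frac{3N}{8d}.$$
For each $\ell\in\Lambda$ there is a light service with delay $D_\ell=\lceil W/\ell\rceil\in[2d,4d]$. There are also $\lfloor d(1-\lambda)\rfloor$ heavy services with delay $d$.

The vector $x_j=1/D_j$ belongs to $\mathcal P(D)$. Its light rates sum to at least $(1-1/d)\lambda$, and all its rates sum to at least $1-2/d$. Since $1/d=o(1/N)$, Theorem 1 follows from the next lemma.

**Lemma 3.** There is $\varepsilon_0>0$ such that, for large $d$ and $\varepsilon=\varepsilon_0/N$, no implementable vector has both total light rate at least $(1-\varepsilon)\lambda$ and total rate at least $1-\varepsilon$.

*Proof.* Suppose such a vector is implementable. Write the rate of light service $\ell$ as $(1-\varepsilon_\ell)\ell/W$. Feasibility gives $\varepsilon_\ell\ge0$, and the assumption gives
$$\sum_{\ell\in\Lambda}\varepsilon_\ell\ell\le\varepsilon\lambda W\le3\varepsilon_0N.\tag{3}$$

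Place step $t\in\{1,\dots,W\}$ at $(t-1+U)/W\in\mathbb T$, where $U$ is independent and uniform on $[0,1)$. Let $\nu_\ell$ be the counting measure of the uses of light service $\ell$, and let $n_\ell\le\ell$ be its total mass. With $a=d/W=1/(8N)$, define
$$F(\theta)=\sum_{\ell\in\Lambda}\nu_\ell\big((\theta-a,\theta]\big)-\lambda d,\qquad u_\ell(\theta)=1-\nu_\ell\big((\theta-1/\ell,\theta]\big),$$
and put $\eta_\ell=\ell\|u_\ell\|_1$.

**The function $F$ is small.** For $\theta\in[a,1)$, the arc $(\theta-a,\theta]$ contains $d$ consecutive steps. At most $d-\lambda d$ of them use heavy services, so at least $-F(\theta)$ are idle. The negative part of $F(\theta)$ therefore has expectation at most $\varepsilon d$. Also $\mathbb EF(\theta)\le0$, so $\mathbb E|F(\theta)|\le2\varepsilon d$.

For $\theta\in[0,a)$, the arc contains at most two uses of each light service, so $|F(\theta)|\le2N$. Hence
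$$\mathbb E\|F\|_1\le2\varepsilon d+1/4.\tag{4}$$

**The light services are nearly periodic.** On $[1/\ell,1)$, the function $u_\ell$ takes values in $\{0,1\}$ and has expectation $\varepsilon_\ell$. For every $\theta$,
$$\sum_{k=0}^{\ell-1}u_\ell(\theta+k/\ell)=\ell-n_\ell.$$
Using this identity to bound $|u_\ell|$ on $[0,1/\ell)$ gives
$$\eta_\ell\le(\ell-n_\ell)+2\ell\int_{1/\ell}^1u_\ell.$$
Thus $\mathbb E\eta_\ell\le3\varepsilon_\ell\ell$.

For large $d$ we have $d\le2N^{3/2}$. By (3), (4) and Markov's inequality, we can fix an outcome with
$$\|F\|_1\le12\varepsilon_0\sqrt N+1,\qquad\sum_\ell\eta_\ell\le27\varepsilon_0N.\tag{5}$$

**The function $F$ reveals $\Lambda$.** For $m\in\mathcal B$, put $b_m=\sum_{\ell\in\Lambda}\hat\nu_\ell(m)/m$. Taking Fourier coefficients in the definitions of $F$ and $u_\ell$ gives
$$|\hat F(m)|=\frac{\sin(\pi ma)}\pi|b_m|,\qquad\hat u_\ell(m)=-\hat\nu_\ell(m)\frac{1-\chi(-m/\ell)}{2\pi\mathrm im}.\tag{6}$$
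Since $ma\in[1/4,3/8)$, the factor $\sin(\pi ma)/\pi$ lies in $[0.22,0.3]$.

For $\ell\ne m$, we have $0<|m-\ell|\le\ell/2$, and so
$$\frac{2\pi\mathrm i}{1-\chi(-m/\ell)}=\frac\ell{m-\ell}+O(1).$$
Set $\rho_\ell=\ell u_\ell$ for $\ell\in\Lambda$, and $\rho_\ell=0$ otherwise. Since $|\hat u_\ell(m)|\le\eta_\ell/\ell$, equations (5) and (6) yield
$$b_m=\mathbf 1_\Lambda(m)\frac{\hat\nu_m(m)}m-\mathcal H\rho(m)+O(\varepsilon_0).\tag{7}$$

Now let $m\in\Lambda$. Consecutive uses of service $m$ are separated by $1/m$ plus the length of a stretch on which $u_m=1$. These stretches have total length at most $\eta_m/m$. At every use, therefore, $\chi(-m\theta)$ is within $2\pi\eta_m$ of its value at the first use. Moreover, $m-n_m=m\int u_m\le\eta_m$. It follows that
$$\Big|\,|\hat\nu_m(m)|/m-1\Big|\le8\eta_m.$$
This also holds if the service is never used, since then $\eta_m=m$.

By (5) and Lemma 1, only $O(\varepsilon_0N)$ indices have $8\eta_m>1/12$ or $|\mathcal H\rho(m)|>1/12$. Choose $\varepsilon_0$ so that there are at most $N/20$ such indices and the last term of (7) is at most $1/12$ in absolute value. At all other indices, $|b_m|$ is within $1/4$ of $\mathbf 1_\Lambda(m)$. By (6), $F$ reveals $\Lambda$.

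If also $12\varepsilon_0<c_0$, then (5) contradicts Lemma 2 for large $d$. ∎

### A.3 Streams and Stretching

This subsection concerns one agent. Give each service a rational rate $0<f_j\le1/D_j$.

An *item* is either a service or a list of items of equal rate. The rate of a list is the sum of the rates of its members. Forming a list is called *merging*. Lowering an item's rate means scaling all rates inside it by the same factor.

Give each outermost item, of rate $f$, an independent *stream* of points
$$\{(\phi+k)/f:k\in\mathbb Z\},\qquad\phi\text{ uniform on }[0,1).$$
Each list deals its points to its members in rotation, starting from an independent uniform position. Service $j$ then receives an arithmetic progression with difference $1/f_j$.

A point $p$ is a *request* at step $\lfloor p\rfloor$. Since $D_j$ is an integer, requests for $j$ are at least $D_j$ steps apart.

Cut time into frames of $w$ steps, where $w\le\min_jD_j$. The *backlog* of a frame is
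$$B=\max_I\big(\#\{\text{requests in }I\}-|I|\big),$$
where $I$ ranges over the intervals of steps in the frame, including the empty one. All frames have the same backlog distribution.

**Lemma 4.** The rates $f_j/(1+\mathbb EB/w)$ are implementable.

*Proof.* Replace each frame by $w+B$ steps, and serve its requests in order of arrival, breaking ties by a fixed order of the streams.

Suppose a request at offset $u$ is served at offset $v$, in a busy period starting at offset $a$. The $v-a+1$ requests served from $a$ to $v$ all arrived in $[a,u]$. Thus $u\le v\le u+B$.

The lengthening of a frame covers every wait within it, so requests in different frames never move closer together. Two requests for the same service lie in different frames. The resulting schedule is therefore feasible.

Choose a multiple $L$ of $w$ such that $Lf$ is an integer for every stream rate $f$. Given the phases $\phi$, the request times are $L$-periodic. Let $\bar B$ be the average backlog of the frames in one period. The stretched period has length $L(1+\bar B/w)$, and we shift the schedule uniformly over it.

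If service $j$ lies in an item of rate $f$, each point of that item belongs to $j$ with probability $f_j/f$. Given the phases, service $j$ is thus used at each step with probability exactly
$$f_j/(1+\bar B/w).\tag{8}$$
Jensen's inequality and thinning complete the proof. ∎

For a family of streams of total rate $f$, define its *deviation* by
$$Z=\sup_{0\le u\le w}\big|\#\{\text{points in }[0,u)\}-fu\big|.$$
If all streams together have rate $f_{\rm tot}$ and are partitioned into families, then
$$B\le w\max\{f_{\rm tot}-1,0\}+2\sum_{\text{families}}Z.\tag{9}$$

**Lemma 5.** Consider at most $q$ independent streams of total rate at most $f$.

1. Always $Z\le q$.
2. $\mathbb EZ\le C\sqrt{q\log(2+fw/q)}$.
3. If every stream has rate at most $1/w$, then $\mathbb EZ\le4\sqrt{fw}$.

*Proof.* Let $X_g(u)$ be the number of points of stream $g$ in $[0,u)$, minus its mean. Then $|X_g(u)|\le1$, which proves part 1.

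Symmetrisation [LT91] gives $\mathbb EZ\le2\,\mathbb E\sup_u|\sum_g\sigma_gX_g(u)|$, where the $\sigma_g$ are independent signs. Fix the phases. The curve $u\mapsto X(u)$ starts at zero, stays in $[-1,1]^q$, and has total variation at most $2fw+q$ in the $\ell_1$ norm. On this cube, $\|y-y'\|_2^2\le2\|y-y'\|_1$. The curve is therefore covered by $1+(4fw+2q)/r^2$ Euclidean balls of radius $r$. Dudley's entropy bound [LT91] gives
$$\mathbb EZ\le C\int_0^{\sqrt q}\sqrt{\log\big(1+(4fw+2q)/r^2\big)}\,dr,$$
which implies part 2.

For part 3, each stream has at most one point in $[0,w)$. Symmetrise the uncentred counts. Given the phases, the resulting process is a simple random walk with one step per point. By Doob's inequality, its expected maximum absolute value is at most twice the square root of the number of points. That number has mean at most $fw$. ∎

### A.4 Proof of Theorem 2

Use the instance of A.2, and rank the light services first. This ranking is consistent with two reward vectors: equal rewards on the light services and zero elsewhere, and equal rewards on all services. We bound the optimum for each, using Lemma 4 with $w=d$.

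**Only light services count.** Give each light service its own stream of rate $1/D_\ell$. Divide a frame into blocks of five steps, the last possibly shorter. A block has six or more requests with probability at most $(5\lambda)^6=O(d^{-2})$.

With probability $1-O(1/d)$, no block does, and then $B\le10$. Always $B\le N$, so $\mathbb EB=O(1)$. A total light rate of $(1-O(1/d))\lambda$ is therefore implementable.

**All services count.** Let $J=\lceil N^{2/3}\rceil$. Round each light rate $1/D_\ell$ down to a multiple of $1/(Jd)$. This loses at most $N^{1/3}/d$ in total. Merge light services of equal rate, and merge all heavy services, each at rate $1/d$.

There are now at most $J+1$ streams, of total rate at most 1. By (9) and Lemma 5, $\mathbb EB=O(N^{1/3}\sqrt{\log d})$. We can therefore implement a total rate of
$$1-O\big(N^{1/3}\sqrt{\log d}/d\big)=1-o(1/N).$$

**Combining the cases.** Suppose an ordinal policy has asymptotic ratio $1-\varepsilon/2$, with $\varepsilon$ as in Lemma 3. It produces the same lottery for both reward vectors. Take its schedule for a large horizon $T$, append $4d$ idle steps, repeat it periodically, and shift it uniformly.

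For large $d$, and then large $T$, this implements a light rate of at least $(1-\varepsilon)\lambda$ and a total rate of at least $1-\varepsilon$. This contradicts Lemma 3. Ties in the two reward vectors can be removed by arbitrarily small perturbations. ∎

### A.5 Proof of Theorem 3

**Step 1: choosing owners.** We follow [ST93]. Put $y_{ij}=D_{ij}x_{ij}$. For each agent, order her edges by increasing delay. Cut them into consecutive buckets of $y$-mass 1, splitting edges when necessary. Only the last bucket may have smaller mass.

This defines a fractional matching between buckets and services. Sample an integral matching with these marginals. Each service then has at most one owner, and agent $i$ owns $j$ with probability $y_{ij}$.

The service from an agent's first bucket has $1/D_{ij}\le1/d$. For a service from any later bucket, $1/D_{ij}$ is at most the $y$-weighted average of the reciprocal delays in the preceding bucket. These averages sum to at most $\sum_jx_{ij}\le1$. Hence, in every outcome,
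$$\sum_{j\text{ owned by }i}1/D_{ij}\le1+1/d.\tag{10}$$

It suffices for each agent to use every service she owns at rate exactly $c_d/D_{ij}$. Fix an agent and drop her index.

**Step 2: first merging.** Let $K=2^p$ satisfy $d^{1/3}\le K<2d^{1/3}$. Put $G=K^2$ and $L_0=Gd$. Write
$$1/D_j=2^{-r}g^*/L_0,\qquad r\in\{0,1,2,\dots\},\quad g^*\in[G,2G).$$
Give service $j$ the rate $2^{-r}g/L_0$, where $g=\lfloor g^*\rfloor$, and call $(g,r)$ its type. This retains at least a $1-1/G$ fraction of its rate.

While two items have the same type $(g,r)$ with $r\ge1$, merge them into an item of type $(g,r-1)$. Call the remaining items with $r\ge1$ *leftovers*. There is at most one of each type. Each has rate below $1/d$, and their total rate is below $2G/d$.

**Step 3: second merging.** For $0\le k\le p$, let $h_{g,k}=\lceil2^kG/g\rceil$. Then $h_{g,0}=1$ and $h_{g,k+1}\le2h_{g,k}$.

For each $g$, process the levels $k=p,p-1,\dots,0$. At level $k$, form as many bundles of $h_{g,k}$ unused items of type $(g,0)$ as possible. This uses every such item. At each level $k<p$, it forms at most one bundle for each $g$.

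A level-$k$ bundle has rate $h_{g,k}g/L_0$, where
$$2^kG\le h_{g,k}g<2^kG+2G.$$
Round its rate down to a multiple of $2^k/L_0$. This again retains at least a $1-1/G$ fraction. Then merge all level-$k$ bundles of equal rate.

Level $k$ now has at most $2^{1-k}G$ items. For $k<p$, their total rate is at most $G(2^kG+2G)/L_0\le3\cdot2^kG/d$.

**Step 4: bounding the backlog.** Take $w=d$ and apply Lemma 5.

- The leftovers have expected deviation at most $4\sqrt{2G}$.
- Level $p$ has at most $2K$ streams, so its deviation is at most $2K$.
- Level $k<p$ has expected deviation $O\big(\sqrt{2^{-k}G(k+1)}\big)$.

These bounds sum to $O(K)$. By (9) and (10), $\mathbb EB\le C_1K$ for an absolute integer constant $C_1$. Every service has final rate $f_j\ge(1-1/G)^2/D_j$.

**Step 5: exact sampling.** Resample the phases until $\bar B\le2C_1K$. By Markov's inequality, this takes at most two trials in expectation. The probability (8) is then a known rational number, and it is at least $c_d/D_j$ for
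$$c_d=\frac{(1-1/G)^2}{1+2C_1K/d}=1-O(d^{-2/3}).$$
Thin it to exactly $c_d/D_j$.

If $R$ is the largest exponent in Step 2, we may take $L=2^RL_0<2G\tilde D$ as the period. The request times depend on a phase $\phi$ only through $\lfloor L\phi\rfloor$. Thus the phases can be sampled exactly, and $\bar B$ and the schedule can be computed within the stated time. ∎

### A.6 Proof of Theorem 4

For parts 1 and 2, each service $j$ independently chooses agent $i$ as its owner with probability $D_{ij}x_{ij}$. It then receives its own stream of rate $1/D_{ij}$.

**Part 1.** At each step, agent $i$ has a request from service $j$ with probability $x_{ij}$, independently over $j$. The fair contention resolution scheme of [FV10] selects at most one of a set of independent requests. It keeps each with the same conditional probability,
$$\frac{1-\prod_j(1-x_{ij})}{\sum_jx_{ij}}\ge1-1/e.$$
Apply it at every step, and thin.

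**Part 2.** Apply Lemma 4 with $w=1$. If a step has $R$ requests, then $1+B=R+\mathbf 1[R=0]$. An agent who owns the set $S$ can therefore use each $j\in S$ at rate $1/(D_{ij}\Psi(S))$, where
$$\Psi(S)=\sum_{k\in S}\frac1{D_{ik}}+\prod_{k\in S}\Big(1-\frac1{D_{ik}}\Big).$$
Put $a=1/D_{ij}\le1/d$ and $\sigma=\sum_{k\ne j}x_{ik}\le1$. By independence,
$$\mathbb E[\Psi(S)\mid j\in S]\le a+\sigma+(1-a)e^{-\sigma}\le1+\frac1e+\frac{1-1/e}d.$$
Jensen's inequality and thinning give the claim. At $d=3$ the resulting number exceeds $0.633$, which exceeds $1-1/e$.

**Part 3.** By convexity, it suffices to treat the vertices of $\mathcal P(D)$, which are rational. Give each service with $x_j>0$ its own stream of rate $x_j$, and take $w=1$. With $\sigma=\sum_jx_j\le1$, we have $1+\mathbb EB\le\sigma+e^{-\sigma}\le1+1/e$. Lemma 4 applies.

For the bound of $5/6$, take delays $(2,3,5)$ and $x=(1/2,3/10,1/5)$. The first two services cannot fill four consecutive steps. There is therefore an idle step between any two consecutive uses of the third. Every implementable vector thus satisfies $r_1+r_2+2r_3\le1$, whereas $x_1+x_2+2x_3=6/5$. ∎

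### A.7 Proof of Theorem 5

Agent $i$ has utility exactly $cT\,\mu_i\cdot x_i$. The capacities $z_j$ left at her turn do not depend on her report. Every report gives her a point of
$$\Big\{x_i:\ 0\le x_{ij}\le z_j/D_{ij},\ \sum_jx_{ij}\le1\Big\},$$
and the truthful report maximises $\mu_i\cdot x_i$ over this set. This proves part 1. For the first agent all capacities equal 1, so (1) gives part 2.

For part 3, suppose such a lottery exists. By (1), it yields $x'\in\mathcal P(D)$ with $\mu_i\cdot x'_i\ge\mu_i\cdot x_i$ for all $i$, and with one inequality strict. Positive distinct rewards make each dictator's maximiser unique. Induction along the order gives $x'_i=x_i$ for every agent, a contradiction. ∎

### A.8 Proof of Theorem 6

**Part 1.** Choose $x$ to maximise reported welfare over $\mathcal P(D)$, and implement $cx$. As in [LS11], charge $cT$ times the fractional Vickrey–Clarke–Groves payments. All utilities are scaled by $cT$, so truthfulness is preserved. The welfare bound follows from (1).

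**Part 2.** We use Scarf's lemma [Sca67] in the following form [NV18]. Consider a bounded polytope $\{x\ge0:Qx\le\mathbf 1\}$ with $Q\ge0$, in which each row strictly orders the columns where it is positive. There is a point $x$ such that every column $k$ is positive in some tight row that ranks each of its columns in the support of $x$ at least as high as $k$.

Let agent $i$ order her columns by $\mu_{ij}$, and service $j$ order its columns by $v_{ij}/D_{ij}$, breaking ties arbitrarily. Take the resulting $x\in\mathcal P(D)$ and implement $r=cx$. Consider a deviation $r'$ by a pair $(i,j)$.

If the tight row for this pair is agent $i$'s, then $\mu_{ik}\ge\mu_{ij}$ whenever $x_{ik}>0$. Since $r'_{ik}\le x_{ik}$ for $k\ne j$,
$$\mu_i\cdot r'_i\le\mu_{ij}+\sum_{k\ne j}(\mu_{ik}-\mu_{ij})r'_{ik}\le\mu_{ij}+\sum_k(\mu_{ik}-\mu_{ij})x_{ik}=\frac{\mu_i\cdot r_i}c.$$
If it is service $j$'s row, the same calculation applies to the shares $D_{kj}r'_{kj}$ and the rewards $v_{kj}/D_{kj}$. In either case the pair does not $(1/c)$-block.

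**Part 3.** If $x$ satisfies the constraints with agent capacity $k$, then $x/k\in\mathcal P(kD)$. Apply Theorem 3 to this instance, and combine each group of $k$ consecutive steps into one. Each agent uses at most $k$ services per combined step. Uses that were at least $kD_{ij}$ steps apart are now at least $D_{ij}$ steps apart. The resulting rates are $c_{kd}\,x$. ∎
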